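\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\bm{E}}
\newcommand{\PP}{\bm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bt}{\widetilde{\beta}_n}

\begin{document}

\title{On consistent estimation in functional linear regression from finitely many measurements per curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In functional linear regression each curve is known through finitely many linear measurements, such as basis coefficients or values on a grid. We determine when the slope can be estimated consistently from such data. If curves and slopes range over two Banach spaces, a consistent estimator exists if and only if the inner product between a slope and a curve invisible to the measurements tends to zero uniformly on the unit balls. When this holds, principal component regression is strongly consistent in $L^2$ under second moments alone. When it fails, not even one basis coefficient of the slope can be estimated consistently over the identifiable Gaussian models. It fails for continuous curves on arbitrarily fine grids, however smooth the slope. One additional number, the mean squared error of the reconstructed curves, removes the obstruction and gives an explicit rule for the number of components which is strongly consistent in every model.
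\end{abstract}

\noindent
\textbf{Keywords:} Functional Regression, Functional Principal Component Analysis, Discretely observed curves, Universal consistency

\section{Introduction}\label{sec:intro}

Regression of a scalar response on a curve is now routine in applied statistics. A chemical content is predicted from a spectrum, for example, or a yearly rainfall from a temperature profile (see \cite{RS}). In such applications the curve itself is not recorded. The statistician has finitely many of its values, averages or coefficients, and with them must fit the model
\begin{equation}\label{eq:model}
y_i=\int_0^1x_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
Recovering $\beta$ is an ill-posed problem, usually regularized by keeping a limited number of principal components.

For completely observed curves, consistency and optimal rates are known under conditions on the covariance operator and on $\beta$ (see, among others, \cite{CFS,HH,CJ}). H\"ormann and Kidzi\'nski \cite{HK} remove most of these conditions: with four moments and distinct eigenvalues, their data-driven number of components gives convergence in probability. For discretely observed curves, rates of prediction have been obtained under H\"older conditions on the curves \cite{CKS,KN}, for periodic stationary curves with polynomially decaying eigenvalues \cite{Sph}, and for random observation times \cite{YY}. These works do not address how much prior knowledge is necessary for estimating $\beta$.

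Our starting point is the consistency theorem of Ghiglietti, Ieva, Paganoni and Aletti \cite[Section 4.2]{GIPA}, which requires only second moments and no smoothness. They compute least squares on a sub-space of dimension $d$, project the result on the first $k$ population principal components in that sub-space, and obtain almost sure convergence along some sequences $d_n$ and $k_n$. The sequences depend on the unknown slope and on the unknown law of the curves, so the theorem does not provide a computable estimator.

In this work we decide exactly when a single estimator can be consistent in all models. Let the curves belong to a Banach space $\X$ and the slope to a Banach space $\B$, let $L_nx_i$ be the measurements of the $i$-th curve at sample size $n$, and put
\begin{equation}\label{eq:radius}
r_n:=\sup\left\{\left|\int_0^1x(t)b(t)\,dt\right|\ :\ L_nx=0,\ \|x\|_\X\le1,\ \|b\|_\B\le1\right\}.
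\end{equation}
Our main result, Theorem~\ref{thm:main}, states that \emph{a consistent estimator exists if and only if $r_n\to0$}. In that case principal component regression converges almost surely in $L^2$, with no condition on the eigenvalues. Otherwise no integral $\int\beta g$ with $g\neq0$ can be estimated consistently, even for Gaussian data. The failure occurs at a fixed identifiable model, so it is stronger than a minimax lower bound.

In particular, the sequences of \cite{GIPA} cannot be selected from the basis coefficients and the responses. We show that they can be selected as soon as the mean of the $\|x_i\|^2$ is also known. Then any $d_n\to\infty$ will do, and it suffices to keep the empirical components whose variance is at least
\[
\text{(mean squared reconstruction error)}+n^{-1/2}\log^2(n+1).
\]
The first term of this cut-off cannot be reduced by any factor tending to zero.

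Several ideas come from neighbouring fields. Tying the regularization parameter to the discretization error is classical when the operator is known \cite{PV}. The need for information on the error level is the content of Bakushinskii's veto \cite{Bak}, and estimating that level from the sample is the remedy studied in \cite{HJP}; see \cite{BCHNS} for related impossibility results on infinite linear systems. The number $r_n$ is a radius of information in the sense of \cite{TWW}, where Trojan's theorem relates worst case and pointwise errors for deterministic linear problems. Topological obstructions to consistent estimation go back to \cite{LS}. In our problem the operator is unknown and the data follow the model exactly. The key step is a construction (Lemma~\ref{lem:hide}) which imitates a large change of slope by a small, unobserved change of the curves.

We first present the model and the estimator (Section~\ref{sec:model}), and then the data-driven choice of the number of components (Section~\ref{sec:pc}). Estimation from the measurements alone is characterized in Section~\ref{sec:alone}. Appendices~\ref{app:rec}, \ref{app:lln} and~\ref{app:gauss} contain the auxiliary results.

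\section{Model setting and principal component estimation}\label{sec:model}

Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $(a\otimes a)h=\langle a,h\rangle a$. Let $\X$ and $\B$ be real Banach spaces, continuously and densely embedded in $H$, with $\X$ separable. After rescaling, both norms dominate $\|\cdot\|$. The choice $\X=\B=H$ expresses the absence of prior knowledge.

Throughout, $(x_i,\epsilon_i)$, $i\ge1$, are i.i.d.\ copies of $(X,\epsilon)$, where $X$ is a random element of $\X$ independent of $\epsilon$, and
\begin{equation}\label{eq:moments}
\E[X]=0,\qquad \E\|X\|_\X^2<\infty,\qquad \E[\epsilon]=0,\qquad \sigma^2:=\E[\epsilon^2]<\infty.
\end{equation}
The responses follow \eqref{eq:model} with $\beta\in H$, and $Y=\langle X,\beta\rangle+\epsilon$. Let $C=\E[X\otimes X]$ and let $S$ be the closure of its range. Then $S^\perp=\ker C$, and $S$ is the smallest closed sub-space of $H$ containing $X$ almost surely. The responses depend on $\beta$ only through its projection $\beta^S$ on $S$. We denote by $\M(\X,\B)$ the class of all models satisfying \eqref{eq:moments} with $\beta\in\B\cap S$. No bound on $\|\beta\|_\B$, $\E\|X\|_\X^2$ or $\sigma^2$ is given.

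A \emph{measurement scheme} is a sequence of bounded linear maps $L_n:\X\to\R^{p_n}$. The maps need not be nested, and the integers $p_n$ are arbitrary. An estimator is \emph{based on the measurements} if it is a measurable function of $(L_nx_i,y_i)_{i\le n}$.

\subsection{Estimation from reconstructed curves}

A \emph{reconstruction} is a sequence of operators $R_n:\X\to H$ such that $R_nx$ is a linear function of $L_nx$, and $\|R_nx-x\|\to0$ for every $x\in\X$. By the uniform boundedness principle, there is $\kappa<\infty$ with $\|R_nx\|\le\kappa\|x\|_\X$ for all $n$ and $x$.

Let $(\widehat\lambda_j,\widehat\psi_j)$ be the eigenvalues and orthonormal eigenfunctions of $\widehat C_n=n^{-1}\sum_{i\le n}R_nx_i\otimes R_nx_i$. Given a possibly random cut-off $\tau_n>0$, we set
\begin{equation}\label{eq:est}
\bt:=\sum_{j:\,\widehat\lambda_j\ge\tau_n}\frac1{\widehat\lambda_j}\Big\langle\frac1n\sum_{i=1}^ny_iR_nx_i,\widehat\psi_j\Big\rangle\widehat\psi_j .
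\end{equation}
Let $\Pi_n$ be the orthogonal projection on the retained eigenfunctions. By the normal equations, $\bt$ is the image under $\Pi_n$ of any least squares solution computed from the reconstructed curves. When $R_n$ is an orthogonal projection, \eqref{eq:est} is therefore the estimator of \cite{GIPA}, with empirical eigenfunctions in place of the population ones.

The cut-offs will be expressed through
\begin{gather*}
\alpha_n:=\frac{\log^2(n+1)}{\sqrt n},\qquad
\widehat e_n^{\,2}:=\frac1n\sum_{i=1}^n\|x_i-R_nx_i\|^2,\\
\rho_n:=\sup\left\{|\langle x-R_nx,b\rangle|:\ \|x\|_\X\le1,\ \|b\|_\B\le1\right\}.
\end{gather*}
Since $R_n$ vanishes on $\ker L_n$, we always have $r_n\le\rho_n$.

\section{Properties of the principal component estimator}\label{sec:pc}

In this section a reconstruction is given. We split the error of $\bt$ in three terms, and then choose $\tau_n$ so that all of them vanish.

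\subsection{Decomposition of the estimation error}

Define $A:H\to\R^n$ by $Ah=n^{-1/2}(\langle R_nx_i,h\rangle)_{i\le n}$, so that $A^*A=\widehat C_n$, and let $G=\sum_{\widehat\lambda_j\ge\tau_n}\widehat\lambda_j^{-1}\widehat\psi_j\otimes\widehat\psi_j$. Then
\[
\bt=GA^*(n^{-1/2}\bm y),\qquad GA^*A=\Pi_n,\qquad \|GA^*\|^2=\|G\widehat C_nG\|=\|G\|\le\tau_n^{-1}.
\]
Moreover $n^{-1/2}\bm y=A\beta^S+\bm z+n^{-1/2}\bm\epsilon$, where the vector $\bm z$ has squared length
\[
\Delta_n^2:=\frac1n\sum_{i=1}^n\langle x_i-R_nx_i,\beta^S\rangle^2 .
\]
It follows that
\begin{equation}\label{eq:dec}
\|\bt-\beta^S\|\ \le\ \|(I-\Pi_n)\beta^S\|+\frac{\Delta_n}{\sqrt{\tau_n}}+\frac1{\tau_n}\Big\|\frac1n\sum_{i=1}^n\epsilon_iR_nx_i\Big\|.
\end{equation}

For the last term, Lemma~\ref{lem:lln} applies to $\epsilon R_nX$ with the square integrable envelope $\kappa|\epsilon|\|X\|_\X$. It gives
\begin{equation}\label{eq:noise}
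\Big\|\frac1n\sum_{i=1}^n\epsilon_iR_nx_i\Big\|=o(\alpha_n)\quad\text{a.s.}
\end{equation}

For the first term, put $\omega_m(x)=\sup_{n\ge m}\|x-R_nx\|$. This is at most $(1+\kappa)\|x\|_\X$ and decreases to zero as $m\to\infty$. By the strong law, $\limsup_n\widehat e_n^{\,2}\le\E[\omega_m(X)^2]$ a.s.\ for each $m$, so dominated convergence yields
\begin{equation}\label{eq:e}
\widehat e_n\to0\quad\text{a.s.}
\end{equation}
The strong law in the space of Hilbert--Schmidt operators gives $n^{-1}\sum_ix_i\otimes x_i\to C$ a.s. By the Cauchy--Schwarz inequality,
\[
\Big\|\widehat C_n-\frac1n\sum_{i=1}^nx_i\otimes x_i\Big\|\le 2\widehat e_n\Big(\frac1n\sum_{i=1}^n\|x_i\|^2\Big)^{1/2}+\widehat e_n^{\,2},
\]
so $\|\widehat C_n-C\|\to0$ a.s. Since $\|(I-\Pi_n)\widehat C_n\|\le\tau_n$, for every $w\in H$ we have
\[
\|(I-\Pi_n)\beta^S\|\le\|\beta^S-Cw\|+\big(\|C-\widehat C_n\|+\tau_n\big)\|w\|.
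\]
The range of $C$ is dense in $S$. Hence the first term of \eqref{eq:dec} tends to zero a.s.\ whenever $\tau_n$ does. No rate for $\widehat C_n-C$ and no separation of the eigenvalues is needed.

We conclude that $\|\bt-\beta^S\|\to0$ a.s.\ provided that, almost surely,
\begin{equation}\label{eq:suff}
\tau_n\ge\alpha_n,\qquad\tau_n\to0,\qquad\Delta_n^2/\tau_n\to0 .
\end{equation}

\subsection{Explicit choices of the number of components}

\begin{thm}\label{thm:pc}
Under \eqref{eq:moments}, for every $\beta\in H$ we have $\|\bt-\beta^S\|\to0$ almost surely in each of the following cases.
\begin{itemize}
\item[(i)] The reconstruction is arbitrary and $\tau_n=\widehat e_n+\alpha_n$.
\item[(ii)] The $R_n$ are orthogonal projections of $H$ and $\tau_n=\widehat e_n^{\,2}+\alpha_n$.
\item[(iii)] $\beta\in\B\cap S$, $\rho_n\to0$ and $\tau_n=\rho_n+\alpha_n$.
\item[(iv)] $\X=C[0,1]$, $\E\|X\|_\infty^4<\infty$, $R_n$ is piecewise linear interpolation on a partition of $[0,1]$ with mesh tending to zero, and $\tau_n=\check e_n+\alpha_n$. Here
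\[
\check e_n^{\,2}:=\frac1n\sum_{i=1}^n\big(x_i(U_i)-(R_nx_i)(U_i)\big)^2,
\]
and the $U_i$ are i.i.d.\ uniform on $[0,1]$, independent of the sample.
\end{itemize}
\end{thm}

\begin{proof}
We check \eqref{eq:suff}, using \eqref{eq:e}. In case (i), $\Delta_n\le\widehat e_n\|\beta\|$, so $\Delta_n^2/\tau_n\le\widehat e_n\|\beta\|^2\to0$.

In case (ii), $\Delta_n\le\widehat e_n\|\beta^S-R_n\beta^S\|$. The projections converge to the identity on the dense set $\X$, hence on $H$. Thus $\Delta_n^2/\tau_n\le\|\beta^S-R_n\beta^S\|^2\to0$.

In case (iii), $\Delta_n^2/\tau_n\le\rho_n\|\beta\|_\B^2\,n^{-1}\sum_i\|x_i\|_\X^2\to0$.

In case (iv), apply Lemma~\ref{lem:lln} to the centered variables $(X-R_nX)(U)^2-\|X-R_nX\|^2$, with envelope $4\|X\|_\infty^2$. It gives $\widehat e_n^{\,2}=\check e_n^{\,2}+o(\alpha_n)$ a.s. Hence $\check e_n\to0$ and $\Delta_n^2/\tau_n\le(\check e_n+o(1))\|\beta\|^2\to0$.
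\end{proof}

We can now return to the framework of \cite{GIPA}. Let $D_1\subset D_2\subset\cdots$ be finite dimensional sub-spaces of $H$ and let $D$ be the closure of their union. Denote by $P_d$ and $P_D$ the orthogonal projections on $D_d$ and $D$.

\begin{cor}\label{cor:gipa}
Let $\X=H$ and $D\cap S^\perp=\{0\}$, and let $\beta=b+\beta_0$ with $b\in D$ and $\beta_0\in S^\perp$. For every sequence $d_n\to\infty$, the estimator \eqref{eq:est} with $R_n=P_{d_n}$ and
\[
\tau_n=\frac1n\sum_{i=1}^n\left(\|P_Dx_i\|^2-\|P_{d_n}x_i\|^2\right)+\alpha_n
\]
satisfies $\|\bt-b\|\to0$ almost surely.
\end{cor}

\begin{proof}
We have $Y=\langle P_DX,b\rangle+\epsilon$. The covariance operator of $P_DX$ on $D$ has kernel $D\cap S^\perp=\{0\}$. The proof of Theorem~\ref{thm:pc}(ii) is valid in any separable Hilbert space, and we apply it in $D$.
\end{proof}

The assumptions of \cite{GIPA} are the special case $D\subseteq S$, in which $b=P_D\beta$. The corollary reaches their conclusion with no unknown quantity in the estimator, and with no restriction on the growth of $d_n$, which may exceed $n$.

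\subsection{Sharpness of the cut-off}

The term $\widehat e_n^{\,2}$ in Theorem~\ref{thm:pc}(ii) is of the right order. We show this with correlated pairs of coordinates, a device used in \cite[Section 4.1]{GIPA}. Let $(\varphi_k)$ be an orthonormal basis of $H$ and $D_d=\spn\{\varphi_1,\dots,\varphi_d\}$.

\begin{prop}
Let $a_d>0$ and $a_d\to0$. There are a Gaussian model with $S=H$ and a sequence $d_n\to\infty$ such that, with $R_n=P_{d_n}$ and $\tau_n=a_{d_n}\widehat e_n^{\,2}+\alpha_n$, we have $\|\bt\|\to\infty$ in probability.
\end{prop}

\begin{proof}
Choose integers $m_j$ with $m_{j+1}\ge m_j+2$ and $a_{m_j}\le16^{-j}$, and put $\beta=\sum_ja_{m_j}^{1/4}\varphi_{m_j+1}$. With $\epsilon,Z_1,Z_2,\dots$ independent standard normal, define the coordinates of $X$ by
\[
X_d=2\sqrt{a_d}\,2^{-d}Z_d,\qquad X_{d+1}=2^{-d}(Z_d+Z_{d+1})\qquad\text{for }d\in\{m_1,m_2,\dots\},
\]
and by $X_k=2^{-k}Z_k$ for the other indices. The covariance is block diagonal with non-singular blocks, so $S=H$. Also $\E[X_k^2]\le8\cdot4^{-k}$ for all $k$.

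Keep $d=m_j$ fixed and let $n\to\infty$. The cut-off converges a.s.\ to a number at most $\frac83a_d4^{-d}$. The function $\varphi_d$ is an eigenfunction of $P_dCP_d$ with the larger eigenvalue $\lambda=4a_d4^{-d}$. Thus, for large $n$,
\[
\|(I-\Pi_n)\varphi_d\|\le\frac{\|\widehat C_n\varphi_d-\lambda\varphi_d\|}{\lambda-\tau_n}\to0\quad\text{a.s.}
\]
The least squares estimator on $D_d$ converges a.s. Since $X_d$ is independent of $X_1,\dots,X_{d-1}$, the last coordinate of its limit is $\E[X_dY]/\E[X_d^2]=a_d^{-1/4}/2\ge2^{j-1}$. Hence $\langle\bt,\varphi_d\rangle$ has the same limit. We may therefore choose increasing $n_j$ such that, in dimension $m_j$, $\PP(\|\bt\|>2^{j-2})>1-1/j$ for all $n\ge n_j$. Take $d_n=m_j$ for $n_j\le n<n_{j+1}$.
\end{proof}

\section{Estimation from the measurements alone}\label{sec:alone}

The statistics $\widehat e_n$ and $\check e_n$ are not functions of the measurements $L_nx_i$. We now ask what can be done without them, by any method.

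\subsection{Instability of arbitrary estimators}

Let $\G$ be the set of centered Gaussian laws on $\X$, with the Wasserstein distance
\[
W(\mu,\nu)=\inf\left\{(\E\|X-X'\|_\X^2)^{1/2}:\ X\sim\mu,\ X'\sim\nu\right\}.
\]
For $\mu\in\G$, let $C_\mu$ be its covariance operator on $H$, and put $|f|_\mu^2=\int f^2d\mu$ for $f\in\X^*$. Each $h\in H$ acts on $\X$ through the inner product, and $|h|_\mu=\|C_\mu^{1/2}h\|$. We call $\mu$ \emph{non-degenerate} if $|f|_\mu>0$ for all non-zero $f\in\X^*$. In that case $C_\mu$ is injective, because $\X$ is dense in $H$.

One might suspect that estimation fails only for curves with very small eigenvalues. To exclude this explanation, we allow the statistician to know a lower bound on the covariance. Fix $\mu_0\in\G$, possibly the point mass $\delta_0$, and set
\[
H_0:=C_{\mu_0}^{1/2}H,\qquad \G_0:=\{\mu\in\G:\ |f|_\mu\ge|f|_{\mu_0}\ \text{for all }f\in\X^*\}.
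\]
The parameter space is $\Theta:=\G_0\times\B\times V$, where $V=\{1\}$ if $\mu_0=\delta_0$ and $V=(0,\infty)$ otherwise. Under $\theta=(\mu,\beta,\sigma^2)$, the curve has law $\mu$, the slope is $\beta$, and $\epsilon\sim\mathcal N(0,\sigma^2)$. Let $\Theta^\circ$ be the set of those $\theta$ for which $C_\mu$ is injective. These models have $S=H$ and belong to $\M(\X,\B)$.

The next lemma shows that every open set of parameters can imitate, infinitely often, one fixed model with a distant slope.

\begin{lem}\label{lem:hide}
Assume $\limsup_nr_n>0$ and let $g\in H\setminus H_0$. For every non-empty open $\U\subseteq\Theta$ and every $M>0$ there is $\theta^*=(\mu^*,\beta^*,\sigma^2)\in\Theta$ such that
\begin{itemize}
\item[(1)] $\mu^*$ is non-degenerate and $|\langle\beta^*,g\rangle|>M$;
\item[(2)] for infinitely many $j$ there is $\theta_j\in\U$ under which $(L_jX,Y)$ has the same law as under $\theta^*$.
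\end{itemize}
\end{lem}

\begin{proof}
We use the facts (G1)--(G3) recalled in Appendix~\ref{app:gauss}.

\smallskip
\textit{Step 1: a convenient point of $\U$.} By (G2), every law in $\G_0$ is the convolution of $\mu_0$ with an element of $\G$. We expand the latter as in (G1), truncate the series, and slightly inflate the first summand. This gives $(\mu_1,\beta,\sigma^2)\in\U$, where $\mu_1$ is the law of
\[
X_1=\sqrt{1+\eta}\,X_0+\sum_{k=1}^KZ_kz_k .
\]
Here $\eta>0$, $z_k\in\X$, and $X_0\sim\mu_0$ and the standard normal variables $Z_k$ are independent.

For a finite dimensional $F\subset H$, the set $\X\cap(H_0+F)=H_0+(\X\cap F)$ is $\sigma$-compact in $\X$ by (G3). It has empty interior, by Baire's theorem, as $\X$ is infinite dimensional. Moving $z_1,\dots,z_K$ slightly, one after another, we may thus assume that $z_k\notin H_0+\spn\{g,z_1,\dots,z_{k-1}\}$ for each $k$. Together with $g\notin H_0$, this implies
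\begin{equation}\label{eq:notin}
g\notin H_0+\spn\{z_1,\dots,z_K\}.
\end{equation}
Choose $s\in(0,\sigma^2)$ such that $\U$ contains every $(\mu',\beta',\sigma'^2)\in\Theta$ with
\begin{equation}\label{eq:box}
W(\mu',\mu_1)\le2s,\qquad\|\beta'-\beta\|_\B\le s,\qquad|\sigma'^2-\sigma^2|\le s .
\end{equation}

\smallskip
\textit{Step 2: slopes that respond to an invisible curve.} There is $r>0$ such that, for infinitely many $j$, we can find $u_j\in\ker L_j$ and $v_j\in\B$ with $\|u_j\|_\X\le1$, $\|v_j\|_\B\le1$ and $\langle u_j,v_j\rangle>r$. Put $\beta_j=\beta\pm sv_j$, with the sign chosen so that
\[
c_j:=\langle u_j,\beta_j\rangle\quad\text{satisfies}\quad|c_j|\ge sr.
\]
The $\beta_j$ are bounded in $H$, so along a subsequence they converge weakly to some $\bar\beta\in H$. We keep only this subsequence. Since $C_{\mu_1}^{1/2}$ is compact, $|\beta_j-\bar\beta|_{\mu_1}\to0$.

\smallskip
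\textit{Step 3: the model $\theta^*$.} Choose $\delta>0$ with
\begin{equation}\label{eq:delta}
\delta^2(1+1/\eta)\le s^4r^2,\qquad\delta^2/\eta\le s.
\end{equation}
We have $|h|_{\mu_1}^2=(1+\eta)\|C_{\mu_0}^{1/2}h\|^2+\sum_k\langle z_k,h\rangle^2$. If $|\langle h,g\rangle|$ were bounded by a multiple of $|h|_{\mu_1}$ on $H$, the Riesz theorem in $H\oplus\R^K$ would contradict \eqref{eq:notin}. Hence the set
\[
\left\{b\in H:\ |b-\bar\beta|_{\mu_1}<\delta/3,\ \ |\langle b,g\rangle|>M\right\}
\]
is non-empty. It is open in $H$, so it contains some $\beta^*\in\B$. After discarding finitely many $j$, we have $|\beta^*-\beta_j|_{\mu_1}\le\delta/2$.

Let $X_2$ be an independent Gaussian curve with a non-degenerate law in $\G$, and let $\mu^*$ be the law of $X^*=X_1+\gamma X_2$, with $\gamma>0$. Then $\mu^*$ is non-degenerate and
\begin{equation}\label{eq:room}
|f|_{\mu^*}\ge\sqrt{1+\eta}\,|f|_{\mu_0}\qquad\text{for all }f\in\X^*.
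\end{equation}
Since $\beta^*-\beta_j$ is bounded in $H$, we can take $\gamma$ so small that $W(\mu^*,\mu_1)\le s$ and $|\beta^*-\beta_j|_{\mu^*}\le\delta$ for all remaining $j$. This defines $\theta^*$, which does not depend on $j$ and satisfies (1).

\smallskip
\textit{Step 4: the models $\theta_j$.} Put $\xi_j=\langle X^*,\beta^*-\beta_j\rangle$, so that $\E[\xi_j^2]\le\delta^2$. Let $\zeta=0$ if $\mu_0=\delta_0$, and $\zeta\sim\mathcal N(0,\delta^2/\eta)$ otherwise. Let $\epsilon'$ be centered normal with variance $\sigma'^2=\sigma^2-\E[\zeta^2]>0$. Take $X^*$, $\zeta$ and $\epsilon'$ independent, and define
\begin{equation}\label{eq:hidden}
X^{(j)}:=X^*+\frac{\xi_j+\zeta}{c_j}\,u_j .
\end{equation}
This is a centered Gaussian curve independent of $\epsilon'$. Call $\mu_j$ its law, and put $\theta_j=(\mu_j,\beta_j,\sigma'^2)$. By construction,
\[
L_jX^{(j)}=L_jX^*,\qquad
\langle X^{(j)},\beta_j\rangle+\epsilon'=\langle X^*,\beta^*\rangle+(\zeta+\epsilon').
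\]
As $\zeta+\epsilon'\sim\mathcal N(0,\sigma^2)$ is independent of $X^*$, the two laws in (2) coincide.

It remains to show that $\theta_j\in\U$. By \eqref{eq:delta},
\[
W(\mu_j,\mu^*)^2\le\frac{\delta^2(1+1/\eta)}{s^2r^2}\le s^2,
\]
and all three inequalities in \eqref{eq:box} follow. We must also check that $\mu_j\in\G_0$, which is trivial if $\mu_0=\delta_0$. Otherwise fix $f\in\X^*$, and put $t=f(u_j)/c_j$ and $q=(\E[(f(X^*)+t\xi_j)^2])^{1/2}$. Then $|f|_{\mu_j}^2=q^2+t^2\delta^2/\eta$. The triangle and Cauchy--Schwarz inequalities give
\[
|f|_{\mu^*}\le q+|t|\delta\le\sqrt{1+\eta}\,|f|_{\mu_j}.
\]
By \eqref{eq:room}, $|f|_{\mu_j}\ge|f|_{\mu_0}$.
\end{proof}

The models $\theta_j$ change with the measurements. A category argument now produces one fixed model at which a given estimator fails.

\begin{thm}\label{thm:neg}
Assume $\limsup_nr_n>0$ and let $g\in H\setminus H_0$.
\begin{itemize}
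\item[(1)] No sequence $T_n$ of estimators based on the measurements converges in probability to $\langle\beta,g\rangle$ at every $\theta\in\Theta^\circ$.
\item[(2)] If the kernels of the $L_j$ decrease, the same holds when the number of measurements is chosen from the data. That is, $T_n$ may be any statistic measurable at a stopping time $J_n$ of the filtration $\big(\sigma(L_jx_i,y_i:i\le n)\big)_{j\ge1}$, with $J_n<\infty$ a.s.\ at every $\theta\in\Theta^\circ$.
\end{itemize}
\end{thm}

\begin{proof}
(1) Suppose that such a sequence exists. For each integer $M\ge1$, define the open set
\[
O_M:=\bigcup_{n\ge M}\operatorname{int}\left\{\theta\in\Theta:\ \PP_\theta(|T_n|>M)>1/2\right\}.
\]
We claim that it is dense. Given a non-empty open $\U$, take $\theta^*$ and $\theta_j$ from Lemma~\ref{lem:hide}. Since $\theta^*\in\Theta^\circ$, consistency gives $\PP_{\theta^*}(|T_n|>M)\to1$. So, for some $n\ge M$ among the indices of the lemma,
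\[
\PP_{\theta_n}(|T_n|>M)=\PP_{\theta^*}(|T_n|>M)>1/2 .
\]
By Lemma~\ref{lem:top}(2), this inequality persists in a neighbourhood of $\theta_n$. Thus $\theta_n\in\U\cap O_M$, and the claim follows.

By Lemma~\ref{lem:top}(1) and Baire's theorem, some $\theta\in\Theta^\circ$ belongs to every $O_M$. At this $\theta$ the sequence $T_n$ is not bounded in probability, a contradiction.

(2) Define $O_M$ with the event $\{|T_n|>M,\ J_n<\infty\}$. Given $\U$ and the corresponding $\theta^*$, first fix $n\ge M$ such that this event has $\PP_{\theta^*}$-probability greater than $1/2$. Then take an index $j$ of the lemma so large that $\PP_{\theta^*}(|T_n|>M,\ J_n\le j)>1/2$. The last event is determined by $(L_jx_i,y_i)_{i\le n}$. As before, $\theta_j\in\U\cap O_M$, and the rest of the proof is unchanged.
\end{proof}

\subsection{Principal components and the characterization of consistency}

Suppose now that $r_n\to0$. This condition only concerns curves whose measurements vanish, whereas Theorem~\ref{thm:pc}(iii) requires a linear reconstruction of all curves, convergent in $H$ and with $\rho_n\to0$. Proposition~\ref{prop:rec} shows that such a reconstruction always exists. Principal component regression therefore succeeds whenever any method does, and we arrive at the main result.

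\begin{thm}\label{thm:main}
For all spaces $\X,\B$ and every measurement scheme $(L_n)$ as in Section~\ref{sec:model}, the following are equivalent.
\begin{itemize}
\item[(a)] The numbers $r_n$ in \eqref{eq:radius} tend to zero.
\item[(b)] There are a reconstruction $(R_n)$ and deterministic cut-offs $(\tau_n)$, depending only on $\X$, $\B$ and $(L_n)$, such that $\|\bt-\beta\|\to0$ almost surely in every model of $\M(\X,\B)$.
\item[(c)] Some estimator based on the measurements converges to $\beta$ in $H$, in probability, in every model of $\M(\X,\B)$.
\item[(d)] For some non-zero $g\in H$, some estimator based on the measurements converges in probability to $\langle\beta,g\rangle$ whenever $X$ is centered Gaussian in $\X$ with $C$ injective, $\beta\in\B$ and $\epsilon\sim\mathcal N(0,1)$.
\end{itemize}
\end{thm}

\begin{proof}
If (a) holds, Proposition~\ref{prop:rec} and Theorem~\ref{thm:pc}(iii) give (b) with $\tau_n=\rho_n+\alpha_n$. Clearly (b) implies (c), and (c) implies (d). Theorem~\ref{thm:neg}(1) with $\mu_0=\delta_0$, for which $H_0=\{0\}$, shows that (d) implies (a).
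\end{proof}

\subsection{Discussion on the usual measurement schemes}

\textit{Case (a): basis coefficients.} Let $\X=H$, and let $L_n$ return the first $d_n\to\infty$ coefficients in an orthonormal basis. Then
\[
r_n=\sup\left\{\|b-P_{d_n}b\|:\ \|b\|_\B\le1\right\},
\]
which tends to zero exactly when the embedding of $\B$ in $H$ is compact. Slopes in a Sobolev or H\"older space of positive order, or of bounded variation, can thus be estimated consistently with $R_n=P_{d_n}$ and $\tau_n=r_n+\alpha_n$. For $\B=H$, and even for $\B=C[0,1]$, no consistent estimator exists, however fast $d_n$ grows. By Theorem~\ref{thm:neg}(2), choosing $d_n$ from the data does not help. Corollary~\ref{cor:gipa} with $D=H$ shows that the single statistic $n^{-1}\sum_i\|x_i\|^2$ restores consistency for all slopes.

\medskip
\textit{Case (b): continuous curves on a grid.} Let $\X=C[0,1]$, and let $L_n$ return the values on any finite grid. The sign of a function $b$ is the a.e.\ limit of continuous functions which are bounded by one and vanish on the grid. Hence
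\[
r_n=\sup\Big\{\int_0^1|b(t)|\,dt:\ \|b\|_\B\le1\Big\}
\]
is a positive constant. No consistent estimator exists for any $\B$, not even for a space of analytic functions. If $\mu_0$ is the Wiener measure, then $H_0$ consists of absolutely continuous functions vanishing at zero, so $g\equiv1$ is allowed in Theorem~\ref{thm:neg}. Thus, with $\sigma^2$ unknown, $\int_0^1\beta(t)\,dt$ cannot be estimated consistently even if $X$ is known to be a Brownian motion plus an independent continuous Gaussian process. In contrast, when the mesh tends to zero, Theorem~\ref{thm:pc}(iv) gives strong consistency in all these Gaussian models from one more reading per curve, taken at a random time.

\medskip
\textit{Case (c): differentiable curves on a grid.} Let $\X$ be the Sobolev space $H^1[0,1]$, let $\B=H$, and let the grid be a partition with mesh $h_n\to0$. For piecewise linear interpolation, $\|x-R_nx\|\le h_n\|x'\|$, so $r_n\le\rho_n\le h_n$. Every identifiable square integrable slope can be estimated consistently, with no relation between $h_n$ and $n$.

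\begin{rem}
The proof of Theorem~\ref{thm:neg}(1) uses only equality of laws and continuity in total variation. It therefore covers randomized estimators, and so measurements corrupted by independent noise. The positive results concern exact measurements, and we make no claim about rates of convergence.
\end{rem}

\appendix

\section{Construction of the reconstruction operators}\label{app:rec}

The passage to convex combinations in Step 2 below follows an argument familiar from the theory of spaces of compact operators (see \cite{Kal}).

\begin{prop}\label{prop:rec}
If $r_n\to0$, there is a reconstruction $(R_n)$ with $\rho_n\to0$.
\end{prop}

\begin{proof}
Let $K_\X$ and $K_\B$ be the closures in $H$ of the unit balls of $\X$ and $\B$. They are closed convex subsets of the unit ball of $H$. We give them the weak topology of $H$, in which they are compact and metrizable. Put $|x|_*=\sup_{b\in K_\B}|\langle x,b\rangle|$, so that $|x|_*\le\|x\|$.

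\smallskip
\textit{Step 1: the inner product is continuous on $K_\X\times K_\B$.} Fix $\gamma\in(0,1)$ and $n$ with $r_n\le\gamma$. The quotient $\X/\ker L_n$ is finite dimensional. Hence there are $z_1,\dots,z_N$ in the unit ball of $\X$ such that every $x$ in that ball can be written as $x=z_l+u+w$, with $u\in\ker L_n$ and $\|w\|_\X\le\gamma$. Then $\|u\|_\X\le3$, and $|x-z_l|_*\le3r_n+\gamma\le4\gamma$. So the unit ball of $\X$, and with it $K_\X$, is totally bounded for $|\cdot|_*$.

Let $h_m\to h$ weakly in $K_\X$. Every subsequence has a further subsequence which is Cauchy for $|\cdot|_*$. Along it, $|h_m-h|_*\le\liminf_l|h_m-h_l|_*\to0$. Thus $|h_m-h|_*\to0$ along the whole sequence. If also $b_m\to b$ weakly in $K_\B$, then
\[
|\langle h_m,b_m\rangle-\langle h,b\rangle|\le|h_m-h|_*+|\langle h,b_m-b\rangle|\to0 .
\]

\smallskip
\textit{Step 2: approximation by operators of finite rank.} Since $\B$ is dense in $H$, there is an orthonormal basis $(\varphi_k)$ of $H$ contained in $\B$. Let $P_l$ project on its first $l$ elements. By Step 1, the functions $f_l(x,b)=\langle x-P_lx,b\rangle$ are continuous on $K_\X\times K_\B$. They are bounded by one and tend to zero pointwise. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(K_\X\times K_\B)$. Mazur's theorem then provides, for each $m$, a finite convex combination $F_m$ of the $P_l$ with $l\ge m$ such that
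\[
\sup_{x\in K_\X}|x-F_mx|_*\le1/m .
\]
Also $\|x-F_mx\|\le\|x-P_mx\|$ for all $x\in H$. We write $F_mx=\sum_{k\le N_m}w_{mk}\langle x,\varphi_k\rangle\varphi_k$, where $0\le w_{mk}\le1$.

\smallskip
\textit{Step 3: passage to the measurements.} The restriction of $\langle\cdot,\varphi_k\rangle$ to $\ker L_n$ has norm at most $r_n\|\varphi_k\|_\B$. By the Hahn--Banach theorem it has an extension $\phi_{nk}\in\X^*$ with the same bound. The functional $\ell_{nk}=\langle\cdot,\varphi_k\rangle-\phi_{nk}$ vanishes on $\ker L_n$, so $\ell_{nk}(x)$ is a linear function of $L_nx$. Set
\[
R_{n,m}x=\sum_{k\le N_m}w_{mk}\ell_{nk}(x)\varphi_k,\qquad \Lambda_m=\sum_{k\le N_m}\|\varphi_k\|_\B .
\]
Then $\|R_{n,m}x-F_mx\|\le\Lambda_mr_n\|x\|_\X$. Choose $m_n\to\infty$ so slowly that $\Lambda_{m_n}r_n\to0$, and put $R_n=R_{n,m_n}$. We obtain
\[
\rho_n\le\frac1{m_n}+\Lambda_{m_n}r_n\to0,\qquad
\|x-R_nx\|\le\|x-P_{m_n}x\|+\Lambda_{m_n}r_n\|x\|_\X\to0 .\qedhere
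\]
\end{proof}

\section{A strong law for changing summands}\label{app:lln}

We use Bernstein's inequality in a separable Hilbert space, a consequence of \cite[Theorem 3.4]{Pin}. If $\xi_1,\dots,\xi_n$ are independent and centered, with $\|\xi_i\|\le a$ and $\sum_i\E\|\xi_i\|^2\le w$, then
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\sum_{i=1}^n\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2w+2at/3}\Big),\qquad t>0 .
\end{equation}

\begin{lem}\label{lem:lln}
Let $Q,Q_1,Q_2,\dots$ be i.i.d., and let $f_n$ be measurable maps into a separable Hilbert space. Assume that $\E[f_n(Q)]=0$ and $\|f_n\|\le F$ for all $n$, where $v:=\E[F(Q)^2]<\infty$. Then
\[
\Big\|\frac1n\sum_{i=1}^nf_n(Q_i)\Big\|=O\Big(\frac{\log n}{\sqrt n}\Big)\quad\text{a.s.}
\]
\end{lem}

\begin{proof}
Since $\sum_i\PP(F(Q_i)>\sqrt i)\le v$, almost surely $\max_{i\le n}F(Q_i)\le\sqrt n$ for all large $n$. So we may replace $f_n$ by $f_n'=f_n\mathbf 1_{\{F\le\sqrt n\}}$. We have
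\[
\|\E[f_n'(Q)]\|\le\E\big[F(Q)\mathbf 1_{\{F(Q)>\sqrt n\}}\big]\le v/\sqrt n.
\]
Apply \eqref{eq:bern} to $f_n'(Q_i)-\E[f_n'(Q)]$, with $a=2\sqrt n$, $w=nv$ and $t=3\sqrt n\log n$. The bound is $2\exp(-9\log^2n/(2v+4\log n))$, which is at most $2n^{-2}$ for large $n$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{The space of Gaussian models}\label{app:gauss}

We need the following standard facts (see \cite[Chapters 2 and 3]{Bog} for the first three, and \cite[Theorem 6.18]{Vil} for the last).
\begin{itemize}
\item[(G1)] Every $\mu\in\G$ has a finite second moment. It is the law of a series $\sum_kZ_kz_k$ converging in mean square in $\X$, with $z_k\in\X$ and $Z_k$ independent standard normal.
\item[(G2)] If $\mu\in\G$ and $q$ is a non-negative quadratic form on $\X^*$ with $q\le|\cdot|_\mu^2$, then $q=|\cdot|_\nu^2$ for some $\nu\in\G$.
\item[(G3)] The Cameron--Martin space of $\mu\in\G$ is $C_\mu^{1/2}H$. It is contained in $\X$, and its closed balls are compact in $\X$.
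\item[(G4)] The Borel probability measures on $\X$ with finite second moment form a complete metric space under $W$.
\end{itemize}
Non-degenerate laws exist: one example is the law of $\sum_k2^{-k}Z_kz_k$, with $(z_k)$ dense in the unit ball of $\X$.

\begin{lem}\label{lem:top}
\begin{itemize}
\item[(1)] The space $\Theta$ is completely metrizable, and $\Theta^\circ$ is a dense $G_\delta$ subset.
\item[(2)] Suppose that $(L_jX,Y)$ has the same law under $\theta\in\Theta$ as under a point of $\Theta$ whose first coordinate is non-degenerate. Then, for every $n$, the law of $(L_jx_i,y_i)_{i\le n}$ is continuous at $\theta$ in total variation.
\end{itemize}
\end{lem}

\begin{proof}
Coupling two laws gives $\big||f|_\mu-|f|_\nu\big|\le\|f\|_{\X^*}W(\mu,\nu)$. It follows that $(\mu,f)\mapsto|f|_\mu$ is jointly continuous, and that $\mu\mapsto C_\mu$ is continuous in operator norm.

(1) Under a $W$-limit of centered Gaussian laws, every $f\in\X^*$ is centered normal. So $\G$ and $\G_0$ are closed, hence complete by (G4). The factors $\B$ and $V$ are completely metrizable too.

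Let $(\varphi_k)$ be an orthonormal basis of $H$. The self-adjoint operator $C_\mu$ is injective if and only if its range is dense. This means that for all $k,m\ge1$ there is $w\in H$ with $\|C_\mu w-\varphi_k\|<1/m$. Each of these countably many conditions is open in $\mu$, so $\Theta^\circ$ is a $G_\delta$ set. Adding a small independent non-degenerate Gaussian curve keeps a law in $\G_0$ and makes its covariance injective. Hence $\Theta^\circ$ is dense.

(2) The vector $(L_jX,Y)$ is centered Gaussian in the finite dimensional space $L_j(\X)\times\R$. A linear form $\ell(L_jX)+cY$ has variance
\[
|\ell\circ L_j+c\beta|_\mu^2+c^2\sigma^2,
\]
which is continuous on $\Theta$. When $\mu$ is non-degenerate, this variance is positive for every non-zero form on $L_j(\X)\times\R$. The covariance matrix is therefore non-singular at $\theta$ and near it, and the density depends continuously on the parameter there. Scheff\'e's lemma gives continuity in total variation for one observation, and hence for $n$ independent ones.
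\end{proof}

\end{document}
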